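# A Short Proof of Posterior Convergence under Incomplete Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal, Brown and Smith showed that when a sample from a finite space is reported only to have its empirical distribution in a set Λ, the posterior concentrates at the point of the prior's support nearest to Λ in relative entropy. Here Λ and the support are compact sets of strictly positive distributions, Λ is the closure of its interior, and the nearest point is unique. This paper gives a short, self-contained proof, based on one inequality between multinomial probabilities and the weak law of large numbers. It needs no estimate of factorials, no lattice approximation and no large deviation theorem. When the nearest point of Λ is also unique, the same argument shows that the empirical distribution converges to it. Both convergences are exponentially fast, and the prior need not be absolutely continuous.

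## 1. Introduction

A statistician is sometimes told only that the observed frequencies satisfy certain constraints. If no distribution allowed by the prior satisfies them, the report describes a rare event, and Bayes' rule must choose among explanations that are all unlikely.

Ben-Tal, Brown and Smith [1] identified the limiting choice. Suppose that the constraint set is the closure of its interior, and that both it and the support of the prior are compact and avoid the boundary of the simplex. If relative entropy has a unique minimizing pair over these two sets, then the empirical distribution and the posterior settle at the two members of that pair.

The delicate part of any proof is a lower bound on the probability of the report. It is usually obtained by finding one attainable empirical distribution near the minimizer and estimating its multinomial coefficient. Here we compare each multinomial probability with the probability of the same outcome under one fixed distribution inside the constraint set. After summation over a neighborhood of that distribution, the comparison probabilities add up to nearly one, so no individual term has to be estimated.

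Section 2 records the two facts about relative entropy that are needed. Section 3 reviews earlier arguments and says which steps are removed. Section 4 contains the whole proof, and section 5 concludes.

## 2. Relative Entropy

Let $\bar S$ be the simplex of probability vectors $q=(q_0,\dots,q_m)$, and let $S$ consist of those with all coordinates positive. Interiors and neighborhoods are taken relative to $\bar S$. For $q\in\bar S$ and $p\in S$ the relative entropy is

$$I(q,p)=\sum_{i=0}^m q_i\ln (q_i/p_i),\qquad 0\ln 0=0 .$$

This function is continuous on $\bar S\times S$. It is also nonnegative, since $t\ln t\ge t-1$ gives $I(q,p)\ge\sum_i(q_i-p_i)=0$.

For $\Lambda\subset S$ write $I(\Lambda,p)=\inf_{q\in\Lambda}I(q,p)$. When the infimum is attained at exactly one point, that point is denoted by $\nu(p)$. It is the distribution selected by the principle of minimum relative entropy.

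## 3. Earlier Asymptotic Arguments

For a fully observed sample, Berk [2] showed that a misspecified posterior concentrates on minimizers of relative entropy. Quantitative versions on finite spaces appear in [3–5]. For a known sampling distribution, convergence of a constrained empirical distribution is treated by Vasicek [6] and Csiszár [7]. The theorems of [1] combine the two settings, and three routes to them are available.

The route in [1] has five lemmas:

1. uniform convergence of lattice minima of $I$;
2. a two-sided probability estimate from Bahadur [8];
3. a version of Sanov's theorem uniform in $p$;
4. continuity of $\nu(p)$;
5. a conditional law of large numbers uniform in $p$.

The proofs are deferred to a companion report, which I have not seen. None of these lemmas is used below.

A second route uses large deviation principles for mixtures, due to Dinwoodie and Zabell [9] and extended by Biggins [10]. It requires a Sanov theorem along every convergent sequence of parameters. In a similar spirit, Polson and Zantedeschi [11, Proposition 2] locate the limiting posterior under shrinking moment constraints, taking a uniform Laplace principle as a hypothesis.

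The third route, the simplest I know of, adapts the textbook proof of the conditional limit theorem [12, Theorem 11.6.2] to a random sampling distribution. It starts from the fact that an attainable empirical distribution $q$ has probability between

$$(n+1)^{-m}e^{-nI(q,p)}\quad\text{and}\quad e^{-nI(q,p)} \tag{1}$$

in $n$ trials from $p$. The upper bound is immediate. The lower bound needs either Stirling's formula or a factorial inequality locating the mode of the multinomial law. To apply it, one must also produce attainable points of $\Lambda$ near the minimizer.

The present proof removes both of these steps. Lemma 1 replaces the factor $(n+1)^{-m}$ in (1) by an arbitrary multinomial probability of $q$. This inequality takes two lines to prove, and it can be summed over $q$ directly.

The ingredients are classical. Identity (4) and the upper bound belong to the method of types [12, Section 11.1]. Obtaining a lower bound from a change of measure and the law of large numbers is Cramér's device [13, Section 2.2]. The maximized likelihoods $f_n(q\mid q)$ below are the terms of Shtarkov's sum [14]. Bounding the numerator and denominator of a posterior separately is standard since Schwartz [15]. The contribution here is to combine them on the joint law of the empirical distribution and the parameter, so that one estimate gives both theorems.

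## 4. Convergence of the Posterior and Empirical Distributions

Let the prior $\mathcal P$ be any Borel probability measure on $S$, and let $\Omega$ be its support in $S$. Thus $\mathcal P(\Omega)=1$, and every open set meeting $\Omega$ has positive prior mass. Draw $P$ from $\mathcal P$. Given $P$, make $n$ independent observations with distribution $P$, and let $V^n$ be their empirical distribution. The posterior given the report $V^n\in\Lambda$ is

$$\mathcal P^n(B)=\Pr\{P\in B\mid V^n\in\Lambda\}.$$

The vector $V^n$ lies in $T_n=\{q\in\bar S: nq\in\mathbb Z^{m+1}\}$. This set has at most $(n+1)^m$ points, because $m$ of the counts determine the last. For $q\in T_n$ and $p\in\bar S$ put

$$f_n(q\mid p)=\frac{n!}{\prod_i (nq_i)!}\prod_i p_i^{\,nq_i},\qquad 0^0=1 .$$

This is the probability that $n$ draws from $p$ have empirical distribution $q$. Hence, for every Borel set $F$,

$$\Pr\{(V^n,P)\in F\}=\int\sum_{q\in T_n:\,(q,p)\in F} f_n(q\mid p)\,\mathcal P(dp). \tag{2}$$

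The first lemma bounds the summand from both sides.

**Lemma 1:** For all $q\in T_n$ and $p,r\in S$,

$$f_n(q\mid r)\,e^{-nI(q,p)}\;\le\; f_n(q\mid p)\;\le\; e^{-nI(q,p)}. \tag{3}$$

*Proof.* The definitions give

$$f_n(q\mid p)=f_n(q\mid q)\,e^{-nI(q,p)}. \tag{4}$$

The factor $f_n(q\mid q)$ is a probability, so it is at most 1. It is at least $f_n(q\mid r)$, by (4) with $r$ in place of $p$ and $I\ge0$. ∎

Summing (3) shows that, given the report, the pair $(V^n,P)$ avoids every set on which $I$ stays away from its infimum.

**Lemma 2:** Let $\Lambda\subset S$ be a nonempty Borel set contained in the closure of its interior, and let $I^*=\inf_{\Lambda\times\Omega}I$. If $F\subset\Lambda\times\Omega$ is a Borel set on which $I\ge b$ for some $b>I^*$, then

$$\Pr\{(V^n,P)\in F\mid V^n\in\Lambda\}\to0$$

exponentially fast as $n\to\infty$.

*Proof.* By (2) and the right side of (3),

$$\Pr\{(V^n,P)\in F\}\le (n+1)^m e^{-nb}. \tag{5}$$

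Fix $a$ with $I^*<a<b$. The open set $\{I<a\}$ meets $\Lambda\times\Omega$, so by the hypothesis on $\Lambda$ it contains a point $(r,s)$ with $r$ interior to $\Lambda$ and $s\in\Omega$. It therefore contains a product $G\times H$ of open sets with $r\in G\subset\Lambda$ and $s\in H$. In particular $\mathcal P(H)>0$. By (2) and the left side of (3),

$$\Pr\{V^n\in\Lambda\}\;\ge\;\Pr\{(V^n,P)\in G\times H\}\;\ge\; e^{-na}\,\mathcal P(H)\sum_{q\in G\cap T_n}f_n(q\mid r). \tag{6}$$

The last sum is the probability that $n$ draws from $r$ have their empirical distribution in the neighborhood $G$ of $r$. By the weak law of large numbers it exceeds $1/2$ for all large $n$. For such $n$ the conditioning event has positive probability, and dividing (5) by (6) gives

$$\Pr\{(V^n,P)\in F\mid V^n\in\Lambda\}\le \frac{2(n+1)^m}{\mathcal P(H)}\,e^{-n(b-a)} . \qquad ∎$$

The two theorems correspond to two choices of $F$. If $\Lambda\times\Omega$ is compact, Lemma 2 applies to every closed $F\subset\Lambda\times\Omega$ that contains no minimizer of $I$ over $\Lambda\times\Omega$. Indeed, $I$ attains its minimum on such a set (if it is nonempty), and that minimum exceeds $I^*$.

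**Theorem 1 (Posterior Convergence):** Let $\Omega$ and $\Lambda$ be compact subsets of $S$, with $\Lambda$ nonempty and equal to the closure of its interior. Suppose that $p^*$ is the unique minimizer of $I(\Lambda,p)$ over $p\in\Omega$. Then for every neighborhood $N$ of $p^*$,

$$\mathcal P^n(N)\to1$$

exponentially fast as $n\to\infty$.

*Proof.* We may take $N$ open. If $(q,p)$ minimizes $I$ over $\Lambda\times\Omega$, then $p$ minimizes $I(\Lambda,\cdot)$ over $\Omega$, so $p=p^*$. Apply Lemma 2 to $F=\Lambda\times(\Omega\setminus N)$. ∎

Since $I(\Lambda,p)=I(\nu(p),p)$ whenever $\nu(p)$ is defined, this contains Theorem 1 of [1]. That statement also assumes an absolutely continuous prior and a unique $\nu(p)$ for every $p$, and it gives no rate. For the empirical distribution, uniqueness of $\nu(p)$ is needed only at $p^*$.

**Theorem 2 (Empirical Convergence):** Under the hypotheses of Theorem 1, suppose that $\nu^*$ is the unique minimizer of $I(q,p^*)$ over $q\in\Lambda$. Then for every open neighborhood $N$ of $\nu^*$,

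$$\Pr\{V^n\in N\mid V^n\in\Lambda\}\to1$$

exponentially fast as $n\to\infty$.

*Proof.* The only minimizer of $I$ over $\Lambda\times\Omega$ is now $(\nu^*,p^*)$. Apply Lemma 2 to $F=(\Lambda\setminus N)\times\Omega$. ∎

This completes the proof of both theorems of [1].

**Remark (the meaning of "closed").** In [1], $\Omega$ and $\Lambda$ are called closed subsets of $S$. We have read this as closed in $\mathbb R^{m+1}$, hence compact. Suppose instead that closures are taken relative to $S$, and assume, as in [1], that $\nu(p)$ exists uniquely for every $p\in S$ and that $p^*$ is unique. Lemma 2 is unaffected. Both theorems remain true if either set is compact, and Theorem 1 can fail if neither is.

*(a) $\Lambda$ compact.* Let $c>0$ be the smallest coordinate occurring in $\Lambda$. For $q\in\Lambda$ we have $I(q,p)\ge c\ln(1/\min_i p_i)-\ln(m+1)$. So the sublevel sets of $I$ in $\Lambda\times\Omega$ are compact, which is all that the two proofs need.

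*(b) $\Omega$ compact.* Let $\bar\Lambda$ be the closure of $\Lambda$ in $\bar S$. It suffices to show that $(\nu^*,p^*)$ is the only minimizer of $I$ on the compact set $\bar\Lambda\times\Omega$. Let $(q,p)$ be a minimizer. By continuity, $I(\nu(p),p)\le I(q,p)=I^*$, so $p=p^*$.

Suppose that $q_j=0$ for some $j$. Form $p'$ from $p^*$ by dividing its $j$th coordinate by $e$ and renormalizing. Then $I(v,p')=I(v,p^*)+v_j+C$ for all $v\in\bar S$, with $C$ constant. Every $v\in\Lambda$ therefore has $I(v,p')>I(q,p')\ge I(\Lambda,p')$, which contradicts the existence of $\nu(p')$. Hence $q\in\bar\Lambda\cap S=\Lambda$, and $q=\nu^*$.

*(c) Neither compact.* Take $m=2$ and $\Lambda=\{q\in S:q_0\ge 1/2\}$. Use the coordinates $\delta=1/4-p_0$ and $u=p_1/(1-p_0)$. Let the prior be uniform in $(\delta,u)$ on the union of

$$\Omega_1=\{0\le\delta\le\tfrac18,\ |u-\tfrac12|\le\tfrac12\delta^2\},\qquad \Omega_2=\{0<\delta\le\tfrac18,\ \delta\le u\le2\delta\}.$$

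For each $p\in S$, the point $\nu(p)$ has first coordinate $\max(p_0,1/2)$ and the same value of $u$ as $p$. On $\Omega$ we get $I(\Lambda,p)=-\frac12\ln(4p_0(1-p_0))$, which has its unique minimum at $(\delta,u)=(0,1/2)$.

Let $k$ be the number of observations not equal to outcome $0$. Its law given $P$ depends only on $\delta$. Given $P$ and $k$, the event $V^n\in\Lambda$ has probability $1-u^k-(1-u)^k$ if $2\le k\le n/2$, and zero otherwise. The first expression lies between $2u(1-u)$ and $1$. For fixed $\delta$, its integral in $u$ is thus at most $\delta^2$ over $\Omega_1$ and at least $\frac32\delta^2$ over $\Omega_2$. Hence $\mathcal P^n(\Omega_2)\ge1/2$ for all $n\ge4$, although $u\le1/4$ throughout $\Omega_2$.

## 5. Conclusions

The theorems of Ben-Tal, Brown and Smith follow from summing the two sides of inequality (3). The right side shows that pairs with relative entropy at least $b$ have total probability at most $(n+1)^me^{-nb}$. The left side shows that the report has probability at least a constant times $e^{-na}$, for every $a>I^*$ and all large $n$.

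Each hypothesis enters at one place. The interior of $\Lambda$ supplies the comparison distribution $r$, and the support of the prior gives $\mathcal P(H)>0$. Compactness and uniqueness turn a nearly minimal value of $I$ into nearness to the minimizer. The argument concerns a fixed constraint set with interior, and it does not address exact equality constraints or the shrinking constraints of [11].
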